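\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{pr}[thm]{Problem}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Qsat}{Q_{\rm sat}}
\newcommand{\Ba}{{\bm a}}
\newcommand{\Bb}{{\bm b}}
\newcommand{\Bc}{{\bm c}}
\newcommand{\Be}{{\bm e}}
\newcommand{\Bg}{{\bm g}}
\newcommand{\Bs}{{\bm s}}
\newcommand{\Bu}{{\bm u}}
\newcommand{\Bx}{{\bm x}}
\newcommand{\By}{{\bm y}}
\newcommand{\res}[1]{\langle #1\rangle}

\title{The complexity of the multi-dimensional Frobenius problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
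From which right-hand side onward does $A\Bx=\Bb$ always have a nonnegative
integer solution? For one equation this is the Frobenius problem, which Kannan
solved in polynomial time for every fixed number $n$ of unknowns. For $d$
equations, Takemura and Yoshida asked for the minimal \emph{saturation points}
of the semigroup generated by the columns of $A$. We show that Kannan's theorem
does not extend to this problem, and we find the dimensions at which it fails.
Finding a saturation point of least degree is NP-hard for $d=2$ and $n=17$,
even if there are only finitely many holes. In contrast to the holes, the
saturation points have no short rational generating function unless
$\#\mathsf P\subset\mathsf{FP/poly}$. For $d=2$ and fixed $n$ we list all
minimal saturation points in time polynomial in the input and the output. For
$d=3$ and $n=17$ it is NP-hard to decide, given two of them, whether there is a
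third. Finally, for fixed $d$ one can decide in polynomial time whether a
polytope contains a saturation point if $n\le d+3$, while this is NP-complete
for $d=14$ and $n=d+4$.
\end{abstract}

\begin{quotation}
\noindent{\it Key words and phrases:}
conductor, continued fraction, Frobenius problem, hole, lattice covering,
rational generating function, saturation point, semigroup
\end{quotation}

\section{Introduction}

Let $A\in\Z^{d\times n}$, and look at the family of systems
\begin{equation}\label{feas}
A\Bx=\Bb,\qquad \Bx\in\N^n,
\end{equation}
as $\Bb$ varies. The right-hand sides for which \eqref{feas} is solvable form a
semigroup $Q$. It lies in the semigroup $\Qsat$ of those $\Bb$ which belong
both to the cone and to the lattice spanned by the columns of $A$. A vector
$\Bs$ is a \emph{saturation point} if $\Bs+\Qsat\subset Q$, so that beyond
$\Bs$ these two necessary conditions are sufficient. In commutative algebra the
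set $S$ of saturation points is called the \emph{conductor}. If $d=1$ and the
entries of $A$ are coprime positive integers, then $S$ consists of the integers
larger than the Frobenius number. For $d\ge2$ there is usually no smallest
saturation point, and Takemura and Yoshida \cite{TY} formulated the
\emph{multi-dimensional Frobenius problem} as the task of finding the minimal
ones. They gave three notions of minimality. The one that returns a single
number for $d=1$ leads to the following problem.

\begin{pr}\label{prList}
Given $A$, compute the smallest set $\mathcal G$ with $S=\mathcal G+\Qsat$.
\end{pr}

This set can be exponentially large. One may therefore ask for an
\emph{output-polynomial} algorithm, whose running time is polynomial in the
sizes of the input and the output together. One may also ask for just one
saturation point that minimizes a degree function. By binary search this
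reduces to the next problem.

\begin{pr}\label{prFeas}
Given $A$ and a rational polytope $\Omega\subset\R^d$, decide whether $\Omega$
contains a saturation point.
\end{pr}

The case $d=1$ is well understood. In 1992 Kannan \cite{Kannan} computed the
Frobenius number in polynomial time for fixed $n$. For variable $n$ the problem
is NP-hard \cite{RA}. Its decision version is $\Sigma_2^p$-complete by work of
Matsubara \cite{Matsubara}, recently clarified by Rothvoss \cite{Rothvoss}.

For arbitrary fixed $d$ and $n$, Barvinok and Woods \cite{BW} computed a short
rational generating function of $Q$ in polynomial time. Takemura and Yoshida
\cite[Section 6]{TY} deduced the same for the set $\Qsat\setminus Q$ of
\emph{holes}, and they tested its finiteness in polynomial time. Their
complexity results do not cover saturation points. Bruns, Gubeladze and Trung
\cite{BGT} showed how to find one saturation point, and Hemmecke, Takemura and
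Yoshida \cite{HTY} gave an algorithm for the generators of $S$ over $Q$,
without a bound on its running time. Special classes of semigroups are treated
in \cite{Amos,Assi}. To our knowledge, the complexity of Problems \ref{prList}
and \ref{prFeas} for fixed $d\ge2$ and fixed $n$ has remained open.

We show that both problems are hard with a fixed number of generators. If
$\mathsf P\ne\mathsf{NP}$, then the thresholds for fixed $d$ and $n$ are as
follows. The entry $d=1$ is Kannan's theorem, and the other five are proved
here.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & tractable & first hard case\\\hline
saturation point of least degree & $d=1$ & $d=2$\\
Problem \ref{prList} (output-polynomial time) & $d\le2$ & $d=3$\\
Problem \ref{prFeas}, in terms of $n-d$ & $n-d\le3$ & $n-d=4$\\\hline
\end{tabular}
\end{center}

The closest earlier work is that of Nguyen and Pak \cite{NP1}. They proved that
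$\exists\forall\exists$-sentences about boundedly many integer variables and
inequalities are NP-complete, and we borrow their idea of storing arithmetic
progressions in a continued fraction. Problem \ref{prFeas} is such a sentence,
but of a very restricted kind. It has no disjunctions, and its universal
variable runs through a whole cone. Indeed, for $d=1$ it has the same prefix
and is easy. A reduction must control all the holes above a point with
boundedly many generators, and this is what our constructions achieve.

Section \ref{notation} contains the definitions and the main theorems. In
Section \ref{knapsack} we encode a Boolean formula in one knapsack equation
with ten unknowns. Sections \ref{three} and \ref{plane} turn such an equation
into semigroups of dimensions three and two. Section \ref{listing} gives the
listing algorithm in the plane, and Section \ref{corank} treats matrices with
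small $n-d$.

\section{Notation and the main theorems}\label{notation}

We use the notation of \cite{TY}. Let $\N=\{0,1,\dots\}$, and let
$\Ba_1,\dots,\Ba_n$ be the columns of $A$. We always assume that they generate
the group $\Z^d$, and that $\Bc\cdot\Ba_i>0$ for some $\Bc$ and all $i$. We put
\begin{align*}
Q&=A\N^n, & K&=A\R_+^n, & \Qsat&=K\cap\Z^d,\\
H&=\Qsat\setminus Q, & S&=\{\Ba\in Q:\Ba+\Qsat\subset Q\}, &
\bar S&=Q\setminus S .
\end{align*}
The elements of $\bar S$ are the \emph{non-saturation points}.

\begin{defn}
Let $M$ be one of $\Qsat$, $Q$ and $S$. Then $\min(S;M)$ is the set of
$\Ba\in S$ such that no $\Bb\in S\setminus\{\Ba\}$ satisfies $\Ba-\Bb\in M$.
\end{defn}

We have $\min(S;\Qsat)\subset\min(S;Q)\subset\min(S;S)$, and the first set is
the one sought in Problem \ref{prList}. By \cite{TY} the first two sets are
always finite, while $H$, $\bar S$ and $\min(S;S)$ are all finite or all
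infinite.

All numbers are written in binary. A family of sets $W=W(A)$ has \emph{short
rational generating functions} if
\[
\sum_{w\in W}x^w=\sum_i\gamma_i\,
\frac{x^{\alpha_i}}{\prod_j(1-x^{\beta_{ij}})},\qquad\gamma_i\in\mathbb Q,
\]
where each denominator has boundedly many factors and the total size is
polynomial in the size of $A$.

\begin{thm}\label{mainList}
\begin{enumerate}
\item Let $d=2$ and fix $n$. Each of $\min(S;\Qsat)$, $\min(S;Q)$ and, if it is
finite, $\min(S;S)$ can be computed in time polynomial in the size of $A$ and
its own cardinality.
\item From a 3-CNF formula one can compute in polynomial time a $3\times17$
matrix $A$ and two elements of $\min(S;\Qsat)$, such that the other elements of
$\min(S;\Qsat)$ are in bijection with the satisfying assignments. Hence Problem
\ref{prList} has no output-polynomial algorithm for $(d,n)=(3,17)$ unless
$\mathsf P=\mathsf{NP}$.
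\end{enumerate}
\end{thm}

\begin{thm}\label{mainPlane}
Consider $2\times n$ matrices for which $\Qsat=\N^2$ and $H$ is finite.
\begin{enumerate}
\item For $n=17$ it is NP-complete to decide, given $A$ and $D$, whether there
is a saturation point $(x,t)$ with $x+t\le D$. If $n$ is part of the input,
this problem is $\Sigma_3^p$-complete.
\item For $n=17$, none of $S$, $\bar S$, $\min(S;\Qsat)$, $\min(S;Q)$ and
$\min(S;S)$ has short rational generating functions, unless
$\#\mathsf P\subset\mathsf{FP/poly}$.
\item For $n=18$, computing $|\bar S|$ is $\#\mathsf P$-hard under Turing
reductions.
\end{enumerate}
\end{thm}

By \cite[Corollary 6.5]{TY}, $|H|$ can be computed in polynomial time for these
matrices. Thus $H$ and $\bar S$ are finite together, but counting them has very
different complexity.

\begin{thm}\label{mainCorank}
\begin{enumerate}
\item For fixed $d$ and $n\le d+3$, Problem \ref{prFeas} can be solved in
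polynomial time.
\item For $(d,n)=(14,18)$ it is NP-complete, even if $\Omega$ is a segment.
\end{enumerate}
\end{thm}

\begin{ex}\label{example}
Let
\[
A=\begin{pmatrix}4&5&3&1&0\\0&0&1&3&1\end{pmatrix}.
\]
Think of coins of values $4,5,3,1$ which carry the fees $0,0,1,3$. Then
$(x,t)\in Q$ if and only if the amount $x$ can be paid with total fee at most
$t$. The amounts $1,2,3,6,7,11$ require the fees $3,6,1,2,1,1$, and all other
amounts are free. Hence $|H|=14$, $|\bar S|=17$ and
\[
\min(S;\Qsat)=\{(0,6),(3,2),(7,1),(12,0)\}.
\]
The saturation point of least degree is $(3,2)$.
\end{ex}

We will use three known algorithms. A sentence built from linear inequalities
in integer variables is \emph{short} if its numbers of variables, inequalities
and connectives are bounded.
\begin{itemize}
\item[(A)] Short sentences with prefix $\forall\exists$ or $\exists\forall$ can
be decided in polynomial time (Woods \cite{Woods}, building on \cite{BW}; see
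\cite[Theorem 1.9]{NP1}).
\item[(B)] In fixed dimension, a linear function can be optimized in polynomial
time over the integer points of any Boolean combination of half-spaces. One
applies Lenstra's algorithm \cite{Lenstra} to each cell of the arrangement.
\item[(C)] In fixed dimension, given short rational generating functions of two
finite sets, the cardinality of their intersection can be computed in
polynomial time \cite[Theorems 2.6 and 3.6]{BW}.
\end{itemize}
For fixed $d$ and $n$, membership in $S$ is a short $\forall\exists$-sentence.
By (A) it can be tested in polynomial time, so Problem \ref{prFeas} is in NP.

\section{Encoding a formula in a knapsack equation}\label{knapsack}

In this section we prepare the arithmetic input of our reductions. For coprime
positive integers $p$ and $q$, let $\res a\in[0,q)$ be the residue of $-pa$
modulo $q$. We call $a\ge1$ a \emph{record} if $\res a<\res{a'}$ whenever
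$1\le a'<a$. Since $\res{a'}+\res{a-a'}$ equals $\res a$ or $\res a+q$, we see
that $a$ is not a record if and only if
\begin{equation}\label{split}
a=a'+a''\quad\text{for some }a',a''\ge1\text{ with }\res{a'}+\res{a''}\le q-1.
\end{equation}

The following lemma is a variant of the construction in
\cite[Section 4]{NP1}. An arithmetic progression is given by its first term,
its difference and its last term.

\begin{lemma}\label{records}
Given $Z$ and a nonempty list of arithmetic progressions in $[2,Z]$, one can
compute in polynomial time positive integers $M>Z$, $p$ and $q$ with
$\gcd(q,pM)=1$ and the following properties.
\begin{itemize}
\item[a)] All records are at most $q$, and any two differ by more than $M$.
\item[b)] An integer $z\in[2,Z]$ is congruent to a record modulo $M$ if and
only if it lies in one of the progressions.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M-1$ be $Z$ times the product of all first and last terms. These terms are
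then coprime to $M$. We construct vectors $w_i=(a_i,m_i)$ by
\[
w_0=(0,1),\quad w_1=(1,1),\quad
w_{i+1}-w_i=(w_i-w_{i-1})+c_iw_i,\qquad c_i\in\N .
\]
If $a_i$ is coprime to $M$, a suitable $c_i\in[M,2M)$ gives the step
$a_{i+1}-a_i$ any prescribed residue modulo $M$, and this step exceeds $M$. The
choice $c_i=0$ repeats the previous step. Starting at $a_1=1$ and working
modulo $M$, we jump to the first term of the first progression, run through it
with a constant step, jump to the first term of the next one, and so on. Let
$w_s=(q,p)$ be the last vector. Each run is computed by one multiplication and
increases the bit length by $O(\log M)$, so the construction takes polynomial
time. We have $a_{i+1}m_i-a_im_{i+1}=1$ for all $i$, and $q$ is congruent to a
last term. Thus $\gcd(q,pM)=1$.

It remains to show that the records are $a_1,\dots,a_s$. The numbers
$b_i=qm_i-pa_i$ satisfy the same recurrence, with $b_s=0$ and $b_{s-1}=1$.
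Hence $q=b_0>b_1>\dots>b_s=0$, while $0=a_0<a_1<\dots<a_s=q$. Any two
consecutive points $(a_i,b_i)$ form a basis of the lattice
$\{(a,b):b\equiv-pa\bmod q\}$, and the cones they span cover $\R_+^2$. So the
points $(a_i,b_i)$ are exactly the coordinatewise minimal nonzero lattice
points of $\R^2_+$. Finally, $a\ge1$ is a record if and only if $(a,\res a)$ is
such a point.
\end{proof}

Next we recall the classical aggregation of equations \cite{Bradley}.

\begin{lemma}\label{aggregate}
Suppose that an integer system $E\Bu=\gamma$ has a nonzero solution in $\R_+^k$
and that $E\Bu=0$ has none. One can compute in polynomial time a positive
integer vector $\sigma$ and an integer $N\ge4$ such that $E\Bu=\gamma$ and
$\sigma\cdot\Bu=N-1$ have the same solutions in $\N^k$.
\end{lemma}

\begin{proof}
By linear programming duality we find an integer combination
$E_0\cdot\Bu=\gamma_0$ of the equations whose coefficients are all positive.
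Then $\gamma_0\ge1$. After adding multiples of it to the given equations, we
may assume that these are $E_l\cdot\Bu=\gamma_l$, $1\le l\le r$, with
nonnegative data. Let the integer $W$ exceed all $\gamma_l$ and all entries of
all $\gamma_0E_l$, and consider
\[
\Bigl(W^rE_0+\sum_{l=1}^rW^{l-1}E_l\Bigr)\cdot\Bu
=W^r\gamma_0+\sum_{l=1}^rW^{l-1}\gamma_l .
\]
The right-hand side is less than $W^r(\gamma_0+1)$. So a solution $\Bu\in\N^k$
has $E_0\cdot\Bu\le\gamma_0$, and hence $E_l\cdot\Bu<W$ for $l\ge1$. Comparing
digits in base $W$ recovers all the equations. Multiplying by $3$ ensures
$N\ge4$.
\end{proof}

\begin{defn}
A \emph{knapsack} with $k$ unknowns consists of a positive vector
$\sigma\in\Z^k$ and integers $N,R,Y\ge4$ such that
\[
X=\{(u_1,u_2):\Bu\in\N^k,\ \sigma\cdot\Bu=N-1\}\subset[0,R)\times[0,Y).
\]
An integer pair $(j,y)$ of this rectangle is \emph{missing} if it is not in
$X$. We write $J$ for the set of $j\in[0,R)$ such that no pair $(j,y)$ is
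missing. The knapsack is \emph{dense} if every missing pair $(j,y)$ satisfies
$(j,y-1)\in X$ and $y\ge Y-Y/R$.
\end{defn}

\begin{prop}\label{core}
Given $R\ge4$ and a nonempty list of arithmetic progressions in $[0,R)$, one
can compute in polynomial time a dense knapsack with $10$ unknowns for which
$J$ is the complement of their union.
\end{prop}

\begin{proof}
Apply Lemma \ref{records} with $Z=R+1$ to the progressions shifted by $2$, and
put $Y=Rq$. Consider the following system in ten nonnegative unknowns, of which
$j$ and $y$ are the first two:
\begin{gather*}
j+\bar\jmath=R-1,\qquad \alpha'+\alpha''+My=j+M(Y-1),\\
b'=qm'-p(\alpha'+1),\qquad b''=qm''-p(\alpha''+1),\qquad b'+b''+\bar b=q-1 .
\end{gather*}
It forces $j<R$, and $y<Y$ because $R<M$. By \eqref{split}, a pair $(j,y)$ of
the rectangle extends to an integer solution if and only if
\[
a=j+2+M(Y-1-y)
\]
is not a record. If $a$ is a record, then $a\le q$, so $y\ge Y-q\ge1$, and
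$a+M$ is not a record. This gives density. Every record congruent to $j+2$
modulo $M$ arises from some $y$, so $J$ is as claimed. The system is solvable
and its homogeneous version has only the zero solution in $\R^{10}_+$. So we
can apply Lemma \ref{aggregate}.
\end{proof}

\begin{cor}\label{sat}
From a 3-CNF formula one can compute in polynomial time a dense knapsack with
$10$ unknowns such that $J\cap[1,R-2]$ is in bijection with the satisfying
assignments. One can require that both of $0$ and $R-1$ lie in $J$, or that
neither does.
\end{cor}

\begin{proof}
We use the encoding of Stockmeyer and Meyer \cite{SM}. Assign the first odd
primes $p_1,\dots,p_r$ to the variables and put $R=p_1\cdots p_r+2$. An
assignment is represented by the $j\in[1,R-2]$ whose residue modulo $p_i$ is
the value, $0$ or $1$, of the $i$th variable. The $j\in[1,R-2]$ which represent
no assignment, or one that violates a clause, form a union of polynomially many
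residue classes. Apply Proposition \ref{core} to these progressions, with or
without $\{0\}$ and $\{R-1\}$.
\end{proof}

In the next two sections we put $(j_1,y_1)=(1,0)$, $(j_2,y_2)=(0,1)$, and
$(j_i,y_i)=(0,0)$ for $i>2$. Thus $(j,y)\in X$ if and only if $(N-1,j,y)$ is a
sum of vectors $(\sigma_i,j_i,y_i)$.

\section{Minimal saturation points in dimension three}\label{three}

In this section we realize the set $J$ of a dense knapsack as the complete
answer to Problem \ref{prList}. Put
\[
\ell=R-1,\qquad\Lambda=N^2+R+Y,\qquad D=\Lambda(N-1).
\]
Let $A$ be the $3\times(k+7)$ matrix
\begin{equation}\label{matrix3}
A=\left(\begin{array}{c|ccccccc}
\Lambda\sigma_i&\Lambda+N&0&1&1&1&1&1\\
j_i&0&0&0&\ell&1&0&\ell\\
\sigma_i+Ny_i&1&NY&0&0&0&N&N
\end{array}\right),
\end{equation}
where the left block has one column for each $i=1,\dots,k$. We write points as
$(\delta,j,e)$. The columns generate $\Z^3$, and
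$K=\{0\le j\le\ell\delta,\ e\ge0\}$. Let
\[
\Gamma=\{(\delta,j,e)\in\Qsat:\ \delta\ge D,\ \ \ell\delta-j\ge\ell(D-1)\}.
\]
Clearly $\Gamma+\Qsat\subset\Gamma$.

\begin{lemma}\label{holes3}
\begin{itemize}
\item[a)] Every point of $Q$ with $e\equiv-1\pmod N$ lies in $\Gamma$.
\item[b)] The holes in $\Gamma$ are the points $(D,j,e)$ such that
$e\equiv N-1+Ny\pmod{NY}$ for a missing pair $(j,y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a representation of a point with $e\equiv-1\pmod N$. Let $\Bu$ be the
multiplicities in the left block and $f$ the multiplicity of $(\Lambda+N,0,1)$.
Then $\lambda=\sigma\cdot\Bu+f$ is congruent to $-1$ modulo $N$, so
$\lambda\ge N-1$. Moreover
\[
\delta\ge\Lambda\lambda+Nf\ge D,\qquad
\ell\delta-j\ge\ell(\Lambda\lambda+Nf)-u_1 .
\]
If $\lambda=N-1$ and $f=0$, then $u_1\le\ell$, and the last expression is at
least $\ell(D-1)$. Otherwise $f\ge1$ or $\lambda\ge N$, and it is at least
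$\ell D$ because $u_1\le\lambda$. This proves a). If $\delta=D$, then
$\sigma\cdot\Bu=N-1$, and the only other column in use is $(0,0,NY)$. Hence
$j=u_1$ and $e\equiv N-1+Nu_2\pmod{NY}$. So the points listed in b) are holes.

Now let $(\delta,j,e)$ be any other point of $\Gamma$. After subtracting copies
of $(0,0,NY)$ we may assume that $e=s+Ny$ with $0\le s<N$ and $0\le y<Y$. Write
$j=j'+\ell r$ with $0\le j'\le\ell$ and $0\le r\le\delta-D$. Then
\begin{equation}\label{pad}
(\delta,j,e)=(D,j',e)+r(1,\ell,0)+(\delta-D-r)(1,0,0).
\end{equation}
If $s\le N-2$, the vector $s(\Lambda+N,0,1)+y(1,0,N)+j'(1,1,0)$ has first
coordinate at most $D$, and copies of $(1,0,0)$ complete it to $(D,j',e)$. If
$s=N-1$ and $(j',y)\in X$, then $(D,j',e)$ is a sum of columns of the left
block. In the remaining case $s=N-1$, the pair $(j',y)$ is missing, and
$\delta>D$. By density $(D,j',e-N)\in Q$. We supply the last $N$ by replacing
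one of the columns $(1,\ell,0)$ or $(1,0,0)$ in \eqref{pad} with $(1,\ell,N)$
or $(1,0,N)$.
\end{proof}

\begin{prop}\label{exact3}
If $0,\ell\in J$, then $\min(S;\Qsat)=\{(D,j,0):j\in J\}$.
\end{prop}

\begin{proof}
Take a point of $\Qsat\setminus\Gamma$, or a point $(D,j,e)\in\Gamma$ with
$j\notin J$. By Lemma \ref{holes3} we reach a hole by increasing its third
coordinate. No other point of $\Gamma$ has a hole above it, because the
elements of $\Qsat$ with $\delta=0$ have $j=0$. Therefore
\[
S=\Gamma\setminus\{(D,j,e):j\notin J\}.
\]
The points $(D,j,0)$ with $j\in J$ are pairwise incomparable, and they generate
the part of $S$ with $\delta=D$. A point of $\Gamma$ with $\delta>D$ has
$j\le\ell(\delta-D)$ or $\ell\le j\le\ell+\ell(\delta-D)$. So it lies in
$(D,0,0)+\Qsat$ or in $(D,\ell,0)+\Qsat$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainList}, part 2]
Combine Corollary \ref{sat}, with $0,R-1\in J$, and Proposition \ref{exact3}.
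Given an output-polynomial algorithm, we run it for the time allowed when the
output consists of the two known points. The formula is unsatisfiable if and
only if the algorithm stops with this output.
\end{proof}

\section{Saturation points in the plane}\label{plane}

In this section we construct a coin system, as in Example \ref{example}, whose
set $S$ touches a line $x+t=D$ exactly in a copy of $J$. We start from any
knapsack and now put
\[
P=NRY,\qquad\Lambda=P(R+1),\qquad T=\Lambda(N-1),\qquad D=T+P(R-1).
\]
Let $A$ be the $2\times(k+7)$ matrix
\begin{equation}\label{matrix2}
\left(\begin{array}{c|ccc|cccc}
\sigma_i+Nj_i+NRy_i&1&N&NR&P&P+N&\Lambda N+1&0\\
\Lambda\sigma_i+Pj_i&\Lambda+1&P+1&1&0&0&0&1
\end{array}\right).
\end{equation}
For $x\in\N$ let
\[
\nu(x)=\min\{t:(x,t)\in Q\},\qquad\nu^*(x)=\max_{x'\ge x}\nu(x').
\]
The columns $(1,\Lambda+1)$, $(0,1)$ and $(P,0)$ show that $\nu$ is finite and
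$\Qsat=\N^2$. Since $P$ and $\Lambda N+1$ are coprime, $\nu(x)=0$ for large
$x$. Thus $H$ is finite and
\[
S=\{(x,t)\in\N^2:t\ge\nu^*(x)\}.
\]

The \emph{coin} with \emph{label} $(s,j,y)$ and \emph{surcharge} $\beta$ is the
column
\[
(s+Nj+NRy,\ \Lambda s+Pj+\beta).
\]
The left block of \eqref{matrix2} consists of the coins with labels
$(\sigma_i,j_i,y_i)$ and surcharge $0$. The middle block consists of the three
\emph{unit coins}, whose labels are the unit vectors and whose surcharge is
$1$. For the counting result we will adjoin an \emph{extra coin}, with label
$(N-1,1,0)$ and surcharge $-(R+Y)$. The next two lemmas hold with or without
it.

Let $\beta(j,y)$ be the least total surcharge of a collection of coins whose
labels sum to $(N-1,j,y)$. Such a collection contains the extra coin at most
once, and $N+R+Y<P/4$. Hence $\beta(j,y)>-P/4$ always, and $\beta(j,y)<P/4$ if
$j<R$ and $y<Y$. Without the extra coin we have $\beta(j,y)\ge0$, with equality
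exactly on $X$.

\begin{lemma}\label{fee}
Write $x=s+Nj+NRy+Pi$ with $0\le s<N$, $0\le j<R$, $0\le y<Y$ and $i\ge0$.
\begin{itemize}
\item[a)] If $s<N-1$ or $x\ge\Lambda N$, then $\nu(x)<T$.
\item[b)] If $s=N-1$, $x<\Lambda N$ and $i\le j$, then
$\nu(x)=T+P(j-i)+\beta(j-i,y)$.
\item[c)] If $s=N-1$, $x<\Lambda N$ and $i>j$, then
$T\le\nu(x)\le T+\beta(0,y)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $s\le N-2$, the unit coins and $(P,0)$ give
$\nu(x)<\Lambda(N-2)+PR<T$. If $s=N-1$ and $x\ge\Lambda N$, subtracting
$(\Lambda N+1,0)$ leads to the previous case. This proves a).

Let $s=N-1$ and $x<\Lambda N$. For the upper bounds put $i_0=\min(i,j)$. We use
coins whose labels sum to $(N-1,j-i_0,y)$, together with $i_0$ copies of
$(P+N,0)$ and $i-i_0$ copies of $(P,0)$.

For the lower bounds consider a representation of $(x,\nu(x))$. It cannot
contain $(\Lambda N+1,0)$. Let its labels sum to $(s',j',y')$, and let it
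contain $i'$ copies of $(P+N,0)$ and $i''$ copies of $(P,0)$. Then
$s'\equiv-1\pmod N$ and $\nu(x)\ge\Lambda s'\ge T$, which proves c). The upper
bound is less than $\Lambda N$, so $s'=N-1$ and
\[
j'+i'+R\bigl(y'+Y(i'+i'')\bigr)=j+R(y+Yi).
\]
Reducing modulo $R$ gives $j'+i'\ge j$. Also $i'\le i$, because $x<P(i+1)$.
Hence $j'\ge j-i$. In case b), the inequality $j'>j-i$ would give
$\nu(x)>T+P(j-i)+3P/4$, which contradicts the upper bound. So $j'=j-i$, and
then $i'=i$ and $y'=y$. This proves b).
\end{proof}

\begin{lemma}\label{staircase}
Let $x=P(R-1-j)+NRy+x_0$ with $0\le j<R$, $0\le y<Y$ and $0\le x_0<NR$. If
$j\ge1$, or if $j=y=0$, then
\[
\nu^*(x)=T+Pj+\max_{y\le y'<Y}\beta(j,y').
\]
\end{lemma}

\begin{proof}
By Lemma \ref{fee} a), it suffices to consider the numbers
$x'=N-1+Nj'+NRy'+Pi'$ in $[x,\Lambda N)$. They have $i'\ge R-1-j$, so
$j'-i'\le j$. Equality holds when $j'=R-1$ and $i'=R-1-j$, and then $x'\ge x$
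means $y'\ge y$. By Lemma \ref{fee} b) these $x'$ contribute the stated
maximum. If $j\ge1$, every other $x'$ has $\nu(x')<T+P(j-1)+P/4$, which is
smaller. If $j=y=0$, the other $x'$ are covered by Lemma \ref{fee} c).
\end{proof}

\begin{prop}\label{exact2}
For the matrix \eqref{matrix2}, the saturation points with $x+t\le D$ are the
points $(P(R-1-j),\,T+Pj)$ with $j\in J$. All of them have $x+t=D$.
\end{prop}

\begin{proof}
If $x\ge\Lambda N$, then $x>D$. If $P(R-1)<x<\Lambda N$, then
$\nu^*(x)\ge\nu(\Lambda N-1)\ge T$, so $x+\nu^*(x)>D$. If $x\le P(R-1)$, Lemma
\ref{staircase} gives
\[
x+\nu^*(x)=D+NRy+x_0+\max_{y\le y'<Y}\beta(j,y').
\]
This is at least $D$, with equality if and only if $y=x_0=0$ and $j\in J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainPlane}]
1. For $n=17$, combine Corollary \ref{sat}, with $0,R-1\notin J$, and
Proposition \ref{exact2}.

Now let $n$ vary. The problem is in $\Sigma_3^p$, since it suffices to test
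$\Ba+\By\in Q$ for the lattice points $\By$ of $A[0,1]^n$. For hardness take a
sentence $\exists\alpha\,\forall\alpha'\,\exists\alpha''\,\varphi$, where
$\varphi$ has three literals in each clause and each block has at least two
variables. Introduce the equations $j=\sum_{i\ge0}2^i\alpha_i$ and
$y=\sum_{i\ge0}2^i\alpha'_i$, and the equation $v+\bar v=1$ for each Boolean
variable $v$. For each clause require that its literals sum to $1$ plus a slack
variable. Lemma \ref{aggregate} applies, since setting all $v=1/2$ gives a real
solution. We obtain a knapsack with $R=2^{|\alpha|}$ and $Y=2^{|\alpha'|}$, in
which $J\ne\emptyset$ if and only if the sentence is true. Proposition
\ref{exact2} does not require density, so it completes the reduction.

\smallskip\noindent
2. We follow the pattern of the lower bounds in \cite{NP2}. By the parsimonious
Cook--Levin reduction, for each $r$ there is a 3-CNF formula
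$\Phi_r(\alpha,\alpha')$ of polynomial size with the following property. If
$\alpha$ is the code of a formula $\varphi$ of length at most $r$, then
$\Phi_r(\alpha,\cdot)$ and $\varphi$ have equally many satisfying assignments.
Let $A_r$ be the matrix obtained from $\Phi_r$. Fixing $\alpha$ confines
$j\in[1,R-2]$ to a residue class. So the number of solutions of $\varphi$ is
the number of saturation points in an explicit arithmetic progression on the
line $x+t=D$.

There are no saturation points below this line. So on the line, $S$ coincides
with each of the three sets of minimal points. Also $S$ is the complement in
$\N^2$ of the finite set $H\cup\bar S$, and both $\N^2$ and $H$ have short
rational generating functions. Hence a short rational generating function of
any of the five sets for $A_r$ serves as advice, with which (C) counts the
solutions of every $\varphi$ of length at most $r$ in polynomial time.

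\smallskip\noindent
3. Since $|H|$ is computable in polynomial time, an oracle for $|\bar S|$
yields $|H|+|\bar S|=\sum_x\nu^*(x)$. Take the knapsack of Corollary \ref{sat}.
We compute this sum once with a repeated column and once with the extra coin.
For $x\ge P(R-1)$, Lemma \ref{fee} gives $\nu(x)<T+P/4$ in both cases. This is
less than the second coordinate of the extra coin, so the two sums agree on
these $x$. With the extra coin we have $\beta(j,y)=j-1+y-(R+Y)$ for
$1\le j<R$ and $y<Y$, because all other coins accompanying it must be unit
coins. By Lemma \ref{staircase}, the difference of the two sums therefore
determines
\[
\Sigma=\sum_{j=1}^{R-1}\sum_{y=0}^{Y-1}\ \max_{y\le y'<Y}\beta(j,y'),
\]
where $\beta$ is taken without the extra coin. By density this $\beta$ is the
indicator function of the missing pairs, and each $j\notin J$ contributes
between $Y-Y/R$ and $Y$. Thus $\lceil\Sigma/Y\rceil=|[1,R)\setminus J|$, which
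gives the number of satisfying assignments.
\end{proof}

\section{Listing the minimal saturation points in the plane}\label{listing}

In this section $d=2$ and $n$ is fixed. By Theorem \ref{mainPlane} we cannot
find the minimal points by optimizing over $S$. Instead we refine a guess for
$S$, and we check each guess using only $Q$. Write $K=\{F_1\ge0,\ F_2\ge0\}$
with primitive integer linear forms, and let $F=(F_1,F_2)$.

\begin{lemma}\label{size}
Let $\Delta\ge1$ be an integer bounding the absolute values of all minors of
$A$. If $\Bu\in\N^n$ and $A\Bu\in\min(S;Q)$, then $u_i\le n\Delta$ for all $i$.
\end{lemma}

\begin{proof}
Suppose that $u_i>n\Delta$. Let $\By=A\theta$, $\theta\in[0,1]^n$, be a lattice
point. The system $A\Bx=A\Bu+\By$, $\Bx\ge0$, has an integer solution. By the
proximity theorem of Cook, Gerards, Schrijver and Tardos
\cite[Theorem 17.2]{Schrijver}, it has one within $\ell_\infty$-distance
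$n\Delta$ of the real solution $\Bu+\theta$. This solution has $x_i\ge1$, so
$A\Bu-\Ba_i+\By\in Q$. The points $\By$ generate $\Qsat$ over $Q$. Hence
$A\Bu-\Ba_i\in S$, a contradiction.
\end{proof}

We can therefore compute a power of two $U$, of polynomial size, which exceeds
$F_1$ and $F_2$ on $\min(S;\Qsat)$. A lattice point with $F_2\ge U$ lies in $S$
if and only if its value of $F_1$ is at least $\min_SF_1$. So binary search
with the membership test finds a point $\Bs_1\in S$ minimizing $F_1$. In the
same way we find $\Bs_2\in S$ minimizing $F_2$.

\begin{lemma}\label{test}
Let $V\subset\N^2$ be finite and let
$I=\{\Ba\in\Z^2:F(\Ba)\ge v\text{ for some }v\in V\}$. Suppose that
$\Bs_1,\Bs_2\in I\subset S$. In time polynomial in the sizes of $A$ and $V$,
one can find an element of $S\setminus I$ or conclude that $S=I$.
\end{lemma}

\begin{proof}
An element of $S\setminus I$ has $F_1<F_1(\Bs_2)$ and $F_2<F_2(\Bs_1)$, so this
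set is finite. Call $\Ba\in\Z^2\setminus I$ a \emph{corner} if $\Ba+\By\in I$
for every $\By$ in the minimal Hilbert basis of $K$. A corner which lies in $Q$
is a saturation point, since all points strictly above it lie in $I$.
Conversely, an element of $S\setminus I$ which maximizes $F_1+F_2$ is a corner
in $Q$. By (B), it suffices to describe the corners by a Boolean combination of
polynomially many half-planes.

The Hilbert basis consists of the lattice points on the bounded edges of
$\mathrm{conv}(\Qsat\setminus\{0\})$, and a continued fraction gives these
edges in polynomial time. The lattice points of one edge form a set
$L=\{\By_0,\By_0+\Be,\dots,\By_0+h\Be\}$ with $F_1(\Be)>0>F_2(\Be)$. There is
an integer linear form $\delta$ which equals $1$ on $L$. The complement of $I$
is a union of at most $|V|+1$ sets $W=\{\Ba\in\Z^2:F(\Ba)\le w\}$, where a
coordinate of $w$ may be infinite. We compute $\delta_W=\sup_W\delta$ by (B).
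We claim that $\Ba+L$ meets $W$ if and only if
\[
\delta(\Ba)<\delta_W,\qquad F_1(\Ba+\By_0)\le w_1,\qquad
F_2(\Ba+\By_0+h\Be)\le w_2 .
\]
Indeed, $\Ba+\By_0+i\Be\in W$ is equivalent to $i_2\le i\le i_1$, where the
bounds $i_1$ and $i_2$ come from $F_1$ and $F_2$ and are integers or infinite.
Since $W-\By_0\subset W$, the set $W$ meets the line $\delta=\delta(\Ba)+1$
exactly when $\delta(\Ba)<\delta_W$. So the three conditions say that
$i_2\le i_1$, $0\le i_1$ and $i_2\le h$. This proves the claim, and the
description of the corners follows.
\end{proof}

The following refinement of a grid is in the spirit of algorithms for learning
unions of boxes \cite{BGGM}.

\begin{proof}[Proof of Theorem \ref{mainList}, part 1]
Let $r=|\min(S;\Qsat)|$. For $j=1,2$ we maintain a partition of $[0,U)$ into
dyadic intervals, which is trivial at the start. For $\Bs\in S$ put
$\pi_j(\Bs)=\min(F_j(\Bs),U-1)$, and let $v_j(\Bs)$ be the left end of the
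interval containing $\pi_j(\Bs)$. We also maintain a set $\mathcal E\subset S$,
initially $\{\Bs_1,\Bs_2\}$. Let $I$ be the set of Lemma \ref{test} for
$V=\{v(\Bs):\Bs\in\mathcal E\}$. We repeat the following steps.
\begin{itemize}
\item Use (A) to test whether $\{\Ba\in\Z^2:F(\Ba)\ge v(\Bs)\}\subset Q$ for
each $\Bs\in\mathcal E$. If this fails for some $\Bs$, halve the two intervals
containing $\pi_1(\Bs)$ and $\pi_2(\Bs)$, leaving singletons unchanged. Then
reset $\mathcal E$ to $\{\Bs_1,\Bs_2\}$.
\item If all tests succeed, then $I\subset S$, and we apply Lemma \ref{test}.
If $S=I$ we stop. Otherwise we add the point found to $\mathcal E$.
\end{itemize}

Suppose that the test fails for $\Bs$. Some $\Bg\in\min(S;\Qsat)$ has
$F(\Bg)\le\pi(\Bs)$, but $F(\Bg)\le v(\Bs)$ is false. So
$v_j(\Bs)<F_j(\Bg)\le\pi_j(\Bs)$ for some $j$, and the interval containing
$F_j(\Bg)$ is halved. Hence there are at most $2r\log_2U$ failures, and each
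partition has at most $2r\log_2U+1$ parts. Between two failures, each new point
adds a new grid point to $V$. So the algorithm stops after polynomially many
rounds, with a description of $S$ by half-planes.

We now obtain the elements of $\min(S;\Qsat)$ one at a time from (B). In each
step we minimize $F_1+F_2$ over $S\setminus\bigcup(\Bg+K)$, where $\Bg$ runs
over the elements already found. Finally,
$\min(S;Q)=S\setminus\bigcup_i(\Ba_i+S)$. If $0\notin S$, then
$\min(S;S)=S\setminus\bigcup(\Bg+\Bg'+K)$ with $\Bg,\Bg'\in\min(S;\Qsat)$, and
otherwise $\min(S;S)=\{0\}$. Both sets have at least $r$ elements, and (B)
lists them one at a time.
\end{proof}

\section{Time complexity when $n-d$ is small}\label{corank}

In this section we prove Theorem \ref{mainCorank}. Let $m=n-d$, and let the
columns of $B\in\Z^{n\times m}$ be a basis of $\ker A\cap\Z^n$. For
$\Bu\in\Z^n$ consider the bounded open polyhedron
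\[
C(\Bu)=\{\xi\in\R^m:B\xi<\Bu+\bm1\}.
\]
The next lemma extends Kannan's description of the Frobenius number as a
covering radius \cite{Kannan}.

\begin{lemma}\label{cover}
We have $A\Bu\in S$ if and only if every translate $C(\Bu)+\xi$ meets $\Z^m$,
that is, if and only if $C(\Bu)+\Z^m=\R^m$. It suffices to test
$\xi\in\Delta^{-1}\Z^m$, where $\Delta$ is the product of the nonzero maximal
minors of $B$.
\end{lemma}

\begin{proof}
For $w\in\Z^n$ we have $Aw\in\Qsat$ if and only if $B\xi\le w$ for some real
$\xi$. Likewise $Aw\in Q$ if and only if this holds for some integer $\xi$. So
the points $A\lceil B\xi\rceil$ generate $\Qsat$ over $Q$. Thus $A\Bu\in S$
means that for every $\xi$ there is an $\Bx\in\Z^m$ with
$B\Bx\le\Bu+\lceil B\xi\rceil$. This inequality is equivalent to
$\Bx\in C(\Bu)+\xi$. The set of $\xi$ for which no such $\Bx$ exists is closed.
It is a union of cells of the arrangement $(B\xi)_i\in\Z$, so it contains a
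vertex if it is nonempty.
\end{proof}

\subsection*{At most three more columns than rows}

Let $C\subset\R^k$, $k\le3$, be bounded, open and convex. Its \emph{width} in
the direction $v\in\Z^k\setminus\{0\}$ is the length of the interval
$v\cdot C$, and the least such width is its \emph{lattice width}. We say that
$\Be_1,\dots,\Be_k\in\Z^k$ \emph{certify} $C$ if their determinant is odd and
$k\Be_i\in C-C$ for all $i$. Averaging $k$ chords then shows that $C$ contains
a translate of $\sum_i[0,1]\Be_i$, so every translate of $C$ meets $\Z^k$. We
use parity because it can be expressed by a short existential formula. We need
two facts.
\begin{itemize}
\item[(D)] There is an absolute integer constant $\omega$ with the following
property. If the lattice width of $C$ exceeds $\omega$, then $\Z^k$ has a basis
with $2k\Be_i\in C-C$ for all $i$. This follows from Mahler's transference and
basis theorems \cite[Chapters V and VIII]{Cassels}.
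\item[(E)] Given a matrix $B'$ with $k$ columns which defines bounded
polyhedra, one can compute in polynomial time a list of primitive directions
such that every nonempty $\{B'\xi\le w\}$ attains its lattice width in one of
them \cite[Lemma 3.2]{ES}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{mainCorank}, part 1]
By repeating columns and triangulating, we may assume that $m=3$ and that
$\Omega$ is a simplex. We first test whether there are $\Bu$ with
$A\Bu\in\Omega$ and three vectors which certify $C(\Bu)$. By Fourier--Motzkin
elimination this is a short existential sentence. If it is true, we are done.
Otherwise (D) shows that every nonempty $C(\Bu)$ with $A\Bu\in\Omega$ has
lattice width at most $\omega$.

Choose $v$ from the list (E) for $B$, and make it the third coordinate by a
unimodular transformation. The horizontal slices of all $C(\Bu)+\xi$ are
polygons with a common matrix $B'$. Choose $v'$ and $v''$ from the list for
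$B'$. Given $\Bu$ and $\xi$, we inspect the slices of $C(\Bu)+\xi$ at the first
$\omega+1$ integer heights above its bottom. In each of them we take the first
$2\omega+1$ lattice lines $v'\cdot\Bx=\text{const}$ beyond the infimum of $v'$
on the slice, and likewise for $v''$. On each line we take as a
\emph{candidate} the first lattice point after the line enters the slice.
Consider the following sentence.
\begin{quote}
There are $\Bu$ with $A\Bu\in\Omega$ and two pairs of vectors in $\Z^2$ such
that, for every $\xi\in\Delta^{-1}\Z^3$, some candidate lies in $C(\Bu)+\xi$ or
some inspected slice is certified by one of the pairs.
\end{quote}
Each infimum used above is the maximum of boundedly many affine forms in $\Bu$,
$\xi$ and the integers chosen before it. These forms are the lower bounds given
by Fourier--Motzkin elimination, and we use the same maximum when a slice or a
chord is empty. So the coordinates of the candidates are uniquely determined by
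short quantifier-free conditions, and they can be quantified universally. The
sentence is therefore a short $\exists\forall$-sentence. We decide it by (A)
for each of the polynomially many triples $(v,v',v'')$. If it is true for some
triple, then $\Omega$ meets $S$ by Lemma \ref{cover}.

Conversely let $A\Bu\in\Omega\cap S$, and choose $v$ so that $C=C(\Bu)$ has
width at most $\omega$ in this direction. Then all nonempty slices of $C+\xi$
at integer heights are inspected. Rescale the range of heights of $C$ to
$(0,1)$, and let $C_h$ be the slice at height $h$. Let $0<h\le h'\le1/2$.
Joining $C_h$ to a point of $C$ near the top shows that $C_{h'}$ contains a
translate of $\frac12C_h$. Hence a direction of width at most $\omega$ for
$C_{h'}$ has width at most $2\omega$ for all lower slices. Also, a basis with
$4\Be_i\in C_h-C_h$ certifies all slices at heights in $[h,1/2]$.

By (D) and (E), every height in $(0,1/2]$ has such a direction in the list or
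such a basis. Only finitely many directions and bases occur, since $C$ is
bounded. Each direction serves an initial interval of heights, and each basis
serves a final interval. So one direction $v'$ and one basis together serve all
of $(0,1/2]$. In the same way $v''$ and a second basis serve $[1/2,1)$.

Now every $C+\xi$ contains a lattice point. Its slice is either certified or
has width at most $2\omega$ in the direction $v'$ or $v''$. In the second case
the point lies on one of the chosen lines, and the candidate of that line
belongs to $C+\xi$. So the sentence is true for $(v,v',v'')$.
\end{proof}

\subsection*{Four more columns than rows}

Take $M$, $p$, $q$ from Lemma \ref{records}, and let $z\in[2,Z]$ be an integer.
Choose $\mu\in[0,Mq)$ with $\mu\equiv0\pmod M$ and $p\mu\equiv-1\pmod q$, and
put $\rho=z(1+p\mu)$. Then
\begin{equation}\label{crt}
a\equiv\rho+\mu\res a\pmod{Mq}\qquad\text{whenever }a\equiv z\pmod M .
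\end{equation}
Let $G=100(Mpq)^2$ and $\Theta=G^{15}$. We use coordinates $(h,s,b,e)$ on
$\R^4$, the lattice $\mathcal L=\Theta\Z\times Mq\Z\times\Z\times\Z$, and the
abbreviations
\[
\tau=h-\Theta,\qquad r_1=h/G,\qquad r_2=-\tau/G^9,\qquad r_3=G^3e+r_2 .
\]
Let $C_z$ be the open polyhedron given by the thirteen inequalities
\begin{gather}
\tfrac12-r_1<b<s-\tfrac12+r_1,\qquad s<Mq+\tfrac32+r_1,\label{g1}\\
-\tfrac12-r_1<qe-pb<h+\tfrac12,\label{g2}\\
-\tfrac12-r_2<e<\tfrac32+r_2,\qquad
|b-\tfrac12|<\tfrac12+G(1-e)+r_2,\label{g3}\\
-\tfrac12-r_3<b<q-\tfrac12+r_3,\label{g4}\\
(\tau-b)/G^3-r_3<s-\rho-\mu b<M+r_3\label{g5}
\end{gather}
and the five auxiliary inequalities
\begin{equation}\label{g6}
h/\Theta<G,\qquad s/(Mq)<G,\qquad b<G,\qquad e<G,\qquad e<G+z .
\end{equation}
By \eqref{g2} and \eqref{g3} we have $-1<h<\Theta+G^9$ on $C_z$. It then
follows from \eqref{g3}--\eqref{g5} that $C_z$ is bounded.

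Modulo $\mathcal L$ the top of $C_z$ overlaps its bottom. The top leaves
uncovered only thin needles, indexed by the $a\equiv z\pmod M$. The bottom
covers such a needle exactly when $a$ is not a record.

\begin{prop}\label{exact4}
We have $C_z+\mathcal L=\R^4$ if and only if no record is congruent to $z$
modulo $M$.
\end{prop}

\begin{proof}
Suppose that $a\equiv z\pmod M$ is a record, so that $2\le a\le q$. Assume that
$(h,s,b,e)\in C_z$ is congruent to $(\res a,a,0,0)$ modulo $\mathcal L$. If
$h=\res a$, then $0\le r_1<1/2$, and \eqref{g1} and \eqref{g2} give
\[
1\le b<s\le Mq+1,\qquad0\le qe-pb\le\res a .
\]
So $s=a$ and $\res b\le\res a$, which is impossible for a record. Otherwise
$\tau\ge\res a$ and $r_2\le0$. As $b$ and $e$ are integers, \eqref{g3} forces
$e=0$. Then $r_3\le0$, and \eqref{g4} gives $0\le b<q$. The middle term of
\eqref{g5} is a multiple of $M$ in $(-1,M)$, so it vanishes. Reducing it modulo
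$q$ gives $b=\res a\le\tau$. But then the first inequality of \eqref{g5} fails.

Now suppose that no record is congruent to $z$. Given a point of $\R^4$, we
find a representative modulo $\mathcal L$ in $C_z$. Call a point \emph{small}
if $s$, $b$, $e$, $qe-pb$ and $s-\rho-\mu b$ have absolute value less than
$G/4$. A small point satisfies \eqref{g1} and \eqref{g2} if $h\ge G^2$. It
satisfies \eqref{g3}--\eqref{g5} if $h\le\Theta/2$. By the choice of $G$, all
representatives used below are small and satisfy \eqref{g6}.

Start with the representative in
\[
[G^2,\Theta+G^2)\times[0,Mq)\times[0,1)\times[-G^{-7},1-G^{-7}).
\]
If $h\le\Theta/2$, it lies in $C_z$. Otherwise only \eqref{g3}--\eqref{g5} are
in question, and we have $\tau<G^2$ and $r_2>-G^{-7}$.

If $e\ge G^{-2}$, then $G(1-e)+r_2>0$ and $r_3>G-1$, so the point lies in
$C_z$.

If $e<G^{-2}$ and $2/G<b<1-2/G$, we replace $e$ by $e+1$. Then $r_3>G$. The
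bound on $|b-\frac12|$ in \eqref{g3} exceeds $\frac12-2/G$, so the new point
lies in $C_z$.

In the remaining case $e<G^{-2}$, and $b\equiv\tilde b\pmod1$ with
$|\tilde b|\le2/G$. Note that $r_3>-2G^{-4}$. Choose an integer
$a\equiv z\pmod M$ such that
\[
\theta=s-\mu\tilde b-a\in[-2G^{-4},\,M-2G^{-4}).
\]
Replace $b$ by $\res a+\tilde b$ and $s$ by $s+\rho+\mu\res a-a$, which is
allowed by \eqref{crt}. The middle term of \eqref{g5} becomes $\theta$. All
inequalities now hold, except possibly the first one of \eqref{g5}. If that one
fails, then
\[
-2G^{-4}\le\theta\le(\tau-\res a-\tilde b)/G^3+2G^{-4},
\]
so $\tau\ge\res a-6/G$ and $|\theta|\le2/G$. Reduce $a$ modulo $Mq$ into
$[2,Mq+1]$. Since $a$ is not a record, there are integers $a'$ and $m'$ with
$1\le a'<a$ and $0\le qm'-pa'\le\res a$. The representative
\[
(\tau,\ a+\theta+\mu\tilde b,\ a'+\tilde b,\ m'+e)
\]
satisfies \eqref{g1} and \eqref{g2}, because in each inequality the error terms
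add up to less than the margin $1/2$. It satisfies \eqref{g3}--\eqref{g5}
because its height is less than $G^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainCorank}, part 2]
Take the progressions from the proof of Corollary \ref{sat}, including $\{0\}$
and $\{R-1\}$. Shift them by $2$ and apply Lemma \ref{records} with $Z=R+1$. By
Proposition \ref{exact4}, the formula is satisfiable if and only if
$C_z+\mathcal L=\R^4$ for some integer $z\in[2,Z]$.

Pass to the coordinates $\xi=(h/\Theta,s/(Mq),b,e)$, in which
$\mathcal L=\Z^4$, and clear the denominators in \eqref{g1}--\eqref{g5}. Then
$C_z=\{B\xi<\Bu(z)+\bm1\}$, where $B\in\Z^{18\times4}$ does not depend on $z$,
and $\Bu(z)$ is affine in $z$ with integer coefficients. By \eqref{g6} we can
order the rows so that $B=\binom{B'}{I_4}$. Put $A=(I_{14}\mid-B')$. The
columns of $A$ generate $\Z^{14}$, and $\ker A\cap\Z^{18}=B\Z^4$. Since $C_z$
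is nonempty and bounded, the rows of $B$ have a strictly positive linear
dependence. This gives a vector $\Bc$ with $\Bc\cdot\Ba_i>0$ for all $i$.

Let $\Omega=\{A\Bu(z):z\in\R,\ 2\le z\le Z\}$. The coordinate of $A\Bu(z)$
which belongs to the row $e<G+z$ equals $z$. So the lattice points of $\Omega$
correspond to the integers $z$, and Lemma \ref{cover} completes the proof.
\end{proof}

\begin{rmk}
Repeating a column extends each hardness result to larger $n$. We have not
tried to minimize the number $17$, and for $d=2$ the complexity of Problem
\ref{prFeas} remains open when $6\le n\le16$. Part 2 of Theorem \ref{mainList}
concerns $\min(S;\Qsat)$. We do not know whether the larger set $\min(S;Q)$ can
be listed in output-polynomial time for fixed $d\ge3$ and fixed $n$.
\end{rmk}

\end{document}
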